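# Limits of leader-follower tracking under noisy delayed measurement and noise-dependent switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order followers are to track an active leader from relative positions corrupted by white noise. The topology switches among digraphs in which the leader is globally reachable. Readings arrive with latency $h$, and the switching may depend causally on the noise. We determine the order of the best worst-case mean square error at time $t$, assuming that some set of followers has no permanent link with the other agents and that the leader's velocity profile satisfies a doubling condition. Under a dwell time $\tau$, the order is $1/t$ for $h=0$, $t^{-2/3}$ for $0<h<\tau$, and a positive constant for $h\ge\tau$. Under an average dwell time $\tau$ with chatter bound $N_0$, the middle rate becomes $t^{-2/(q+2)}$, where $q=1+\lfloor (N_0-1)\tau/(\tau-h)\rfloor$. The lower bounds hold for all causal protocols, including nonlinear and centralized ones. A distributed protocol attains them without a balance condition; when $q\ge2$ it also needs to observe the switching instants.

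*Keywords:* multi-agent systems, leader-follower, measurement noise, dwell time, minimax lower bound.

## 1 Introduction

Decreasing gains are the usual remedy for measurement noise in multi-agent systems. They were applied to consensus by Huang & Manton (2009) and Li & Zhang (2009). Hu & Feng (2010) brought them to the active-leader problem of Hong, Hu & Gao (2006) through a decomposition of the leader's velocity. Their switching theorem gives mean square tracking under a dwell time, provided that every topology has a globally reachable leader and a balanced follower subgraph.

Related work has addressed rates and random networks. Cheng et al. (2016) obtained leader-following rates $O(t^{-\beta})$, $\beta<1$, on fixed digraphs. Chen et al. (2017) studied the fastest consensus rates under switching, the best order being $1/t$. Random graphs with noisy links were treated by Kar & Moura (2009) and Li & Wang (2018). In such analyses the noise entering the update is centered, typically because the random coefficients are independent of it; see Fu, Chen & Li (2026) for a recent instance.

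Switching can, however, depend on the data. Schedulers select packets by their content (Walsh, Ye & Bushnell, 2002), and denial-of-service models restrict only the frequency and duration of attacks (De Persis & Tesi, 2015). If readings spend some time in transit, a causal switching rule can see a reading before deciding whether it is delivered. To our knowledge, the achievable tracking accuracy in this situation has not been determined.

This paper adds latency and noise-dependent switching to the model of Hu and Feng, and finds how far mean square tracking extends. Suppose that some set of followers has no permanent link with the rest, as in their simulation example, and that the velocity profile satisfies a doubling condition. For dwell time $\tau$, latency $h$ and noise intensity $\varrho$, the best worst-case error for large $t$ has order

$$
\frac{\varrho^2}{t}\quad(h=0),\qquad
\varrho^2\Big(\frac{\sqrt h}{(\tau-h)\,t}\Big)^{2/3}\quad(0<h<\tau),\qquad
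\frac{\varrho^2}{\tau}\quad(h\ge\tau).
$$

The constants do not depend on $h$, $\tau$ or $\varrho$. Thus the dwell time, which plays no part in a common Lyapunov function argument, is exactly the latency at which tracking becomes impossible. Under an average dwell time with observed switching instants, the optimal exponent is a step function of the latency.

The closest techniques come from statistics with data missing not at random. Making two distributions look alike by erasing data is a known source of lower bounds (Liu et al., 2021; Ma et al., 2024; *Statistical obstructions*, 2026), and the robustness of the median is classical (Huber, 1964). Here the erasures are limited by connectivity and by the timing of switches. Occasionally the switching rule is forced to stand still, and the readings taken then are unbiased. The exponents measure how rare those occasions can be made.

Section 2 gives two lemmas and formulates the problem. Section 3 proves the lower bound and constructs the matching protocol. Section 4 contains two examples, and Section 5 concludes.

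We write $\mathbf 1$ for the all-ones vector, $\chi_S$ for the indicator of $S$, and $a\wedge b$ for $\min\{a,b\}$. The positive and negative parts of a function $\nu$ are $\nu^+$ and $\nu^-$. The standard normal density and distribution function are $\phi$ and $\Phi$. The median of an even number of values is the midpoint of the middle two.

## 2 Problem formulation

### 2.1 Preliminaries

The leader is vertex $0$ and the followers are $1,\dots,n$. An arc $(i,j)$, with $i\ge1$ and $j\ne i$, means that follower $i$ receives readings of its position relative to agent $j$. There are $n^2$ possible arcs. The topology at time $t$ is $\mathcal G_{\sigma(t)}$, taken from a finite family $\{\mathcal G_p\}$, and $a_{ij}(t)\in\{0,1\}$ indicates whether it contains $(i,j)$.

Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions, and let $(w_{ij})$ be a standard multidimensional $(\mathcal F_t)$-Brownian motion. We assume the following.

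- **A1.** Vertex $0$ is globally reachable in each $\mathcal G_p$. Equivalently, each $\mathcal G_p$ has an arc leaving every nonempty set of followers.
- **A2.** The signal $\sigma$ is adapted, right-continuous and piecewise constant. Each interval $[s,t]$ contains at most $N_0+(t-s)/\tau$ switching instants, where $N_0\ge1$ and $\tau>0$.

A2 is the average dwell time condition of Hespanha & Morse (1999). For $N_0=1$ it says that switches are at least $\tau$ apart. The signal may depend on the past noise and on the states.

An arc is **permanent** if it belongs to every $\mathcal G_p$. A **switchable cut** is a nonempty set $U$ of followers such that no permanent arc joins $U$ and its complement in either direction.

The first lemma shows that erasing at most one coordinate can hide a small Gaussian shift completely.

**Lemma 1.** *Let $r\ge1$ and $0<\eta\le1/(24r^3)$. For each choice of sign there is a joint law of $X\sim N(\pm\eta\mathbf 1,I_r)$ and $J\in\{0,1,\dots,r\}$ such that the law of $(J,(X_i)_{i\ne J})$ is the same for both signs, and $P(J\ne0)\le16r^3\eta$.*

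*Proof.* Let $P_\pm$ be the two densities and put $f=P_+-P_-$. Define

$$c_\eta=\int\phi(|y|+\eta)\,dy\in[1-\eta,1],\qquad b(y)=\frac{\phi(|y|+\eta)}{c_\eta},\qquad B(x)=\prod_i b(x_i).$$

Both densities lie between $c_\eta^rB$ and $c_\eta^rB\,e^{2r\eta\|x\|_\infty}$. Hence $P_\pm\ge B/2$. Since $2r\eta\le1$, convexity also gives

$$|f|\le 2r\eta\,B\,(e^{\|x\|_\infty}-1).$$

Partition $\mathbf R^r$ into sets $C_1,\dots,C_r$ with $|x_i|=\|x\|_\infty$ on $C_i$, and put

$$g_i(x)=b(x_i)\int f\chi_{C_i}\,dx_i .$$

As $b\le2\phi$, we have $\int b(y)(e^{|y|}-1)\,dy\le4$. Therefore $|g_i|\le8r\eta B$ and $\int|f|\le8r^2\eta$.

The sum $g=\sum_i g_i$ satisfies $\int g=\int f=0$ and $|g/B|\le8r^2\eta$. Taking conditional expectations under the product density $B$, set

$$D_i=B\,\big(E_B[g/B\mid x_1,\dots,x_i]-E_B[g/B\mid x_1,\dots,x_{i-1}]\big).$$

Then $\sum_iD_i=g$, $\int D_i\,dx_i=0$ and $|D_i|\le16r^2\eta B$. Consequently the functions $\nu_i=f\chi_{C_i}-g_i+D_i$ satisfy

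$$\sum_i\nu_i=f,\qquad\int\nu_i\,dx_i=0,\qquad\sum_i|\nu_i|\le|f|+24r^3\eta B\le P_++P_- .$$

The last inequality uses $B\le2(P_+\wedge P_-)$. It follows that

$$P_0:=\tfrac12\Big(P_++P_--\sum_i|\nu_i|\Big)=P_+-\sum_i\nu_i^+=P_--\sum_i\nu_i^-$$

is nonnegative. Give $(X,J)$ the density $P_0$ on $\{J=0\}$ and the density $\nu_i^\pm$ on $\{J=i\}$. Then $X$ has density $P_\pm$. The two laws agree after erasure because $\int\nu_i^+dx_i=\int\nu_i^-dx_i$. Finally, $P(J\ne0)=\frac12\int\sum_i|\nu_i|\le16r^3\eta$. ∎

The second lemma bounds a median when a predictable selection is followed by a few arbitrary deletions.

**Lemma 2.** *Let $(\mathcal H_l)_{l=0}^K$ be a filtration. For $1\le l\le K$, let $\xi_l$ be standard normal, $\mathcal H_l$-measurable and independent of $\mathcal H_{l-1}$, and let $\iota_l\in\{0,1\}$ be $\mathcal H_{l-1}$-measurable. Let $\mathcal I$ be any random subset of $\{l:\iota_l=1\}$. Fix $\theta\in(0,1]$ and $K'\le\theta K/4$, and suppose that on an event $\Xi$,*

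$$|\mathcal I|\ge\theta K,\qquad \sum_l\iota_l-|\mathcal I|\le K'.$$

*If $K$ exceeds a constant depending only on $\theta$, then the median $\mu$ of $(\xi_l)_{l\in\mathcal I}$ satisfies*

$$E[\mu^2\chi_\Xi]\le65\,\theta^{-2}\big((K'/K)^2+1/K\big).$$

*Proof.* Put $y_0=4K'/(\theta K)$ and fix $y\in[y_0,1]$. The variables

$$Y_l=2\chi_{\{\xi_l>y\}}-1+(2\Phi(y)-1)$$

are centered, are at least $-1$, and take values in an interval of length $2$. Also $2\Phi(y)-1\ge y/2$. On $\Xi\cap\{\mu>y\}$, at least half of the selected values exceed $y$, so

$$\sum_l\iota_lY_l\ge y\theta K/2-K'\ge y\theta K/4 .$$

The terms $\iota_lY_l$ are martingale differences. The Azuma–Hoeffding inequality, applied also to $(-\xi_l)$, gives

$$P(\Xi,\ |\mu|>y)\le2e^{-\theta^2Ky^2/32}.$$

Integration yields $E[(\mu^2\wedge1)\chi_\Xi]\le y_0^2+64/(\theta^2K)$. Since $\mu^4\le\sum_l\xi_l^4$, the Cauchy–Schwarz inequality bounds the contribution of $\{|\mu|>1\}$ by $\sqrt{6K}e^{-\theta^2K/64}$. This is at most $1/K$ for large $K$. ∎

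### 2.2 Leader-following problem

As in Hu & Feng (2010), the agents have scalar dynamics

$$\dot x_i=u_i\quad(1\le i\le n),\qquad \dot x_0=v_0=\alpha(t)\mathbf v_0,\qquad\dot{\mathbf v}_0=\mathbf a_0(t).$$

The continuous functions $\alpha>0$ and $\mathbf a_0$ are known. The initial positions and $\mathbf v_0(0)$ are unknown. Write $A(t)=\int_0^t\alpha$. For the upper bound only, we use a doubling condition.

- **A3.** There is $\kappa\ge1$ with $\alpha(s)\le\kappa\alpha(t)$ whenever $s,t\ge1$ and $1/2\le s/t\le2$.

A3 covers every power of $1+t$. This includes Hu and Feng's choice $1/(1+t)$, and also $\alpha=1$, for which the unknown part of the velocity does not decay.

The integrated reading on arc $(i,j)$ and the signal received by follower $i$ are

$$z_{ij}(s)=\int_0^s(x_i-x_j)+\varrho w_{ij}(s),\qquad dy_{ij}(t)=a_{ij}(t)\,dz_{ij}(t-h),\tag{1}$$

where $\varrho>0$, $h\ge0$, and $y_{ij}=0$ on $[0,h]$. A reading taken at time $s$ is thus delivered exactly when the **gate** $g_{ij}(s)=a_{ij}(s+h)$ equals $1$. Integrals against a gate are finite sums of increments. For $h=0$, (1) is the measurement model of Hu and Feng with equal noise intensities. For delayed coupling without noise, see Hu & Hong (2007).

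A **protocol** specifies continuous displacements $x_i(t)-x_i(0)$ and velocity estimates $v_i(t)$ as measurable functions of $\sigma$ and all the $y_{ij}$ on $[0,t]$. It may depend on the model parameters. It is **distributed** if follower $i$ uses only its own signals $a_{ij}$ and $y_{ij}$.

Put $\tilde z_{ij}(s)=(x_i(0)-x_j(0))s+\varrho w_{ij}(s)$. The difference $z_{ij}-\tilde z_{ij}$ is determined by past displacements. For $h>0$, solving (1) on successive intervals of length $h$ therefore gives the following property.

- **(W)** For a given leader trajectory, the displacements at time $t$ are a measurable function of $\sigma$ on $[0,t]$ and of the increments of the $\tilde z_{ij}$ over their open gates up to time $t-h$. This function does not depend on the followers' initial positions.

For $h=0$ we require (W) as the meaning of a well-posed closed loop.

Fix $M\ge\varrho/\sqrt\tau$. The worst-case error of a protocol is

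$$R(t)=\sup\ \max_i E[(x_i(t)-x_0(t))^2].$$

The supremum is over all signals satisfying A2, on any filtered probability space, and all deterministic initial states with $|x_i(0)-x_0(0)|\le M$ and $|\mathbf v_0(0)|\le M$.

## 3 Tracking limits of the leader-follower system

For $0<h<\tau$, define

$$q=1+\Big\lfloor\frac{(N_0-1)\tau}{\tau-h}\Big\rfloor,\qquad\tau_*=\frac{(q+1-N_0)\tau}{q}.$$

The integer $q$ is the largest number of switches, spaced exactly $h$ apart, that A2 allows. The definitions give

$$(q-1)(\tau-h)\le(N_0-1)\tau,\qquad h<\tau_*\le\tau.\tag{2}$$

If $N_0=1$, then $q=1$ and $\tau_*=\tau$. The optimal rate will be

$$
\psi(t)=\begin{cases}
1/t,&h=0,\\[2pt]
\Big(\dfrac{\sqrt h}{(\tau_*-h)^{(q+1)/2}\,t}\Big)^{2/(q+2)},&0<h<\tau,\\[8pt]
1/\tau,&h\ge\tau.
\end{cases}\tag{3}
$$

Thresholds implicit in the words "for large $t$" may depend on all the model parameters.

### 3.1 Lower bound for arbitrary protocols

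**Theorem 1.** *Assume A1 and A2, and suppose that the family has a switchable cut. There is $c>0$ such that, for large $t$, every protocol satisfies*

$$R(t)\ge c\,\varrho^2\psi(t).$$

*The constant depends only on $n$, $N_0$ and $h/\tau$, and only on $n$ if $N_0=1$. If $h\ge\tau$, every protocol fails to track in mean square for some initial state and some admissible switching signal.*

*Proof.* Let $U$ be a switchable cut. Number from $1$ to $r$ the arcs that join $U$ and its complement and occur in some topology. Then $1\le r\le n^2$. For each such arc $e$, fix a topology $p(e)$ that omits it.

We compare two experiments, labeled $\pm$, with the same leader trajectory. In them,

$$x_i(0)-x_0(0)=\pm\delta\quad(i\in U),\qquad x_i(0)=x_0(0)\quad(i\notin U).$$

On a numbered arc, $\tilde z_e$ has drift $\pm\epsilon_e\delta$, where $\epsilon_e\in\{1,-1\}$ is its orientation. All other occurring arcs have zero drift. Suppose first that $0<h<\tau$.

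*Step 1: the switching signal.* Divide the axis of reading times successively into blocks $[s_k,s_k+h)$, starting with $s_1=0$. Consecutive blocks are adjacent except for the pauses specified below. The vector

$$X_k=\Big(\frac{\epsilon_e[\tilde z_e(s_k+h)-\tilde z_e(s_k)]}{\varrho\sqrt h}\Big)_{e=1}^r$$

has law $N(\pm\eta\mathbf 1,I_r)$, where $\eta=\delta\sqrt h/\varrho$. Draw $J_k$ from the conditional law of $J$ given $X=X_k$ in Lemma 1. The draws use independent uniform variables included in $\mathcal F_0$.

If $J_k=e\ne0$, call block $k$ a *request*. At time $s_k+h$, set $\sigma=p(e)$, and hold this value until the next request takes effect. Before the first request, use the same fixed topology in both experiments. This signal is adapted, and no reading of arc $J_k$ from block $k$ is delivered.

Put $D=\lceil q\tau/h\rceil$. Call a request *critical* if at least $q-1$ of the preceding $(q-1)D$ blocks are requests. After each critical request, insert a pause of length $q\tau-h$ before the next block. When $q=1$, every request is critical.

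*Step 2: A2 holds.* Split the requests into groups at each gap of length at least $q\tau$. Successive members of a group are fewer than $D$ blocks apart. A $q$th member is therefore critical and is followed by a gap of at least $q\tau$. Hence each group has at most $q$ members.

Switching instants are among the times at which requests take effect. So it suffices to show that every run of consecutive requests, with gaps $\Delta_1,\dots,\Delta_m$, satisfies

$$\sum_l(\tau-\Delta_l)\le(N_0-1)\tau .$$

The gaps within one group contribute at most $(q-1)(\tau-h)$. A gap between groups contributes at most $-(q-1)\tau$, which cancels the contribution of the preceding group. The sum is thus at most $(q-1)(\tau-h)$, and (2) applies.

*Step 3: the information available.* Let $t\ge h$ and $K=\lceil t/h\rceil\le2t/h$. Form a record with two parts:

1. for each block $k\le K$, the value $J_k$ and the increment paths of $\tilde z_e$ on that block, for all occurring arcs $e\ne J_k$;
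2. the increment paths of all occurring arcs during the pauses that follow these blocks.

By (W), the displacements at time $t$ are the same function of this record in both experiments.

Blocks and pauses start at stopping times. By the strong Markov property, the data from different blocks are independent and identically distributed. Given all block data, the paths on the pauses are independent Brownian motions with the stated drifts.

A path on a block is determined by its total increment and a Brownian bridge, and the bridges are independent of $(X_k,J_k)$. By Lemma 1, part 1 of the record has the same law in both experiments.

Each pause contributes $2r(q\tau-h)\delta^2/\varrho^2$ to the relative entropy. By a union bound, a block is critical with probability at most $(qD)^{q-1}(16r^3\eta)^q$. The chain rule therefore bounds the relative entropy of the two records by

$$\frac{2t}{h}\,(qD)^{q-1}\Big(\frac{16r^3\sqrt h\,\delta}{\varrho}\Big)^q\,\frac{2r(q\tau-h)\delta^2}{\varrho^2}.\tag{4}$$

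Choose $\delta$ so that (4) equals $1/2$. Then $\delta^2=c'\varrho^2\psi(t)$, where $c'$ depends only on $r$, $N_0$ and $h/\tau$. For $N_0=1$, we get $c'=(128r^4)^{-2/3}$. The requirements $\delta\le M$ and $\eta\le1/(24r^3)$ hold for large $t$.

*Step 4: the error.* We finish with Le Cam's two-point argument (see Tsybakov, 2009). By Pinsker's inequality, the laws of the records have total variation distance at most $1/2$. For $i\in U$, the tracking error is $F\pm\delta$, where $F$ is a function of the record. Integrate the inequality

$$(F+\delta)^2+(F-\delta)^2\ge2\delta^2$$

against the minimum of the two laws, which has mass at least $1/2$. The two mean square errors sum to at least $\delta^2$. Thus $R(t)\ge\delta^2/2$.

*Step 5: the other two cases.* If $h\ge\tau$, use blocks of length $\tau$ and no pauses. A request still takes effect at time $s_k+h$. The signal is adapted, and its switches are at least $\tau$ apart. Take $\delta=\varrho/(24r^3\sqrt\tau)\le M$. The records now have identical laws, so Step 4 applies. Neither experiment depends on $t$, so the error fails to tend to zero in at least one of them.

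If $h=0$, keep $\sigma$ constant and record all occurring arcs on $[0,t]$. The relative entropy is $2r\delta^2t/\varrho^2$. Take $\delta^2=\varrho^2/(4rt)$ and apply Step 4. ∎

**Remark 1.** The bound holds even if the leader's entire trajectory is known. For $0<h<\tau$, the signals in the proof depend on the horizon $t$, as is usual for a minimax bound. They switch rarely: under a dwell time, the expected number of switches up to time $t$ is $O(t^{2/3})$.

### 3.2 A distributed control attaining the bound

We first describe how follower $i$ processes the readings of one arc $(i,j)$ from an interval $[u,u+L]$, called a **cell**. Drop the indices $ij$. The *slope* of a path $z$ over a finite union $O$ of intervals is $|O|^{-1}\int_Odz$. The follower decides whether the arc is **usable** in the cell and, if so, computes a number $\Lambda(z)$.

If $h=0$ or $h\ge\tau$, let $O$ be the part of the cell where the gate is open. The arc is usable if $|O|\ge L/n^2$, and $\Lambda(z)$ is the slope over $O$.

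If $0<h<\tau$, the follower proceeds in three steps.

1. **Marks and ranks.** A point $S\in(u,u+L]$ is a *mark* if $S+h$ is a jump time of $a_{ij}$ (when $q=1$) or of $\sigma$ (when $q\ge2$). The first mark has rank $1$, as does any mark at least $\tau_*$ after its predecessor. Every other mark has the rank of its predecessor plus one.

2. **Level.** With $\varepsilon=\sqrt{\psi(L)}$, put $K_0=\lfloor L/h\rfloor-1$, $K_{q+1}=1$ and
$$K_m=\big\lceil Lh^{-1/2}\varepsilon^m(\tau_*-h)^{(m-1)/2}\big\rceil,\qquad1\le m\le q.$$
The *level* is the largest $m\in\{1,\dots,q\}$ for which there are at least $K_m$ marks of rank $m$. It is $0$ if there is no such $m$.

3. **Windows.** At level $m\ge1$, let $S_1,\dots,S_{K_m}$ be the first marks of rank $m$, and put $d_m=\tau_*-h$. At level $0$, put $S_l=u+(l-1)h$ for $1\le l\le K_0$, and $d_0=h$. The $l$th *window* is $[S_l+h,S_l+h+d_m]$. It is *clean* if it lies in the cell and $(S_l,S_l+h+d_m)$ contains no mark. It is *kept* if it is clean and $g(S_l)=1$.

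The arc is usable if at least $K_m/(3n^2)$ windows are kept. In that case, $\Lambda(z)$ is the median of the slopes over the kept windows. The gate is open on a kept window, so all the required data have arrived by time $u+L+h$.

In every case $\Lambda$ is a mean or a median of slopes over sets determined by $\sigma$. Hence, for any path $z$ and continuous function $f$,

$$\min_{\rm cell}f\ \le\ \Lambda\Big(z+\int f\Big)-\Lambda(z)\ \le\ \max_{\rm cell}f.\tag{5}$$

**Lemma 3.** *Assume A1 and A2. There is $L_*$, depending only on $n,h,\tau,N_0$, such that every cell of length $L\ge L_*$ has the following properties.*

*(a) Some usable arc leaves each nonempty set of followers.*

*(b) For each arc, $E[\Lambda(w)^2\chi_{\rm usable}]\le C\psi(L)$. Here $C$ depends only on $n$, $N_0$ and, if $0<h<\tau$, on $q$.*

*Proof.* By A1, each nonempty set of followers has a leaving arc whose gate is open for total time at least $L/n^2$ in the cell. This proves (a) for $h=0$ and for $h\ge\tau$.

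For $h=0$, the gate is adapted. The Itô isometry gives $E[(\int_Odw)^2]\le L$, and (b) follows.

For $h\ge\tau$, take $L\ge\tau$ and divide the cell into at most $2L/\tau$ pieces of length at most $\tau$. The set $O$ meets each piece in at most $N_0+2$ intervals. By Doob's inequality, the oscillation of $w$ on a piece has $L^2$ norm at most $4\sqrt\tau$. Thus $\Lambda(w)\chi_{\rm usable}$ has $L^2$ norm at most $8(N_0+2)n^2/\sqrt\tau$, which proves (b).

Now let $0<h<\tau$. Marks of equal rank are at least $\tau_*$ apart. No mark has rank $q+1$, since that would place $q+1$ switches in an interval shorter than $q\tau_*=(q+1-N_0)\tau$, contrary to A2. From (3), as $L\to\infty$,

$$\frac{K_{m+1}^2}{d_mK_m^2}\sim\varepsilon^2\quad(0\le m<q),\qquad\frac1{d_qK_q}\sim\varepsilon^2.\tag{6}$$

In particular, $K_m\to\infty$ and $K_{m+1}/K_m\to0$ for every $m\le q$.

We claim that at level $m$, at most $2qK_{m+1}$ windows are unclean. For $m\ge1$, at most one window extends beyond the cell. For any other unclean window, the mark following $S_l$ has rank $m+1$, and there are fewer than $K_{m+1}$ such marks. At level $0$, there are fewer than $qK_1$ marks in all, and each spoils at most two windows. This proves the claim.

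To prove (a), suppose first that $q\ge2$. All arcs then have the same marks, level and clean windows. For large $L$, at least $K_m/2$ windows are clean, and on each of them all gates are constant. By A1, some arc leaving the given set is kept in at least $K_m/(2n^2)$ windows.

If $q=1$, take a leaving arc whose gate is open for time at least $L/n^2$. At level $0$, its clean windows cover all but $o(L)$ of the cell, so at least $(1-o(1))K_0/n^2$ are kept. At level $1$, the values $g(S_l)$ alternate, so at least $(K_1-1)/2-2$ windows are kept. In both cases the arc is usable for large $L$.

To prove (b), fix $m$ and define the level-$m$ windows on every outcome. If $m\ge1$ and the $l$th mark of rank $m$ does not exist, put $S_l=u+L+l\tau_*$. Ranks depend only on earlier marks, so each $S_l+h$ is a stopping time. Each window ends no later than the next one begins.

Apply Lemma 2 with $\mathcal H_{l-1}=\mathcal F_{S_l+h}$, $\mathcal H_{K_m}=\mathcal F_\infty$ and

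$$\xi_l=\frac{w(S_l+h+d_m)-w(S_l+h)}{\sqrt{d_m}},\qquad\iota_l=a_{ij}(S_l+h).$$

The strong Markov property gives the required independence. Take $\theta=1/(3n^2)$ and $K'=2qK_{m+1}$, and let $\Xi$ be the event that the arc is usable with level $m$. Summing over $m$ gives

$$E[\Lambda(w)^2\chi_{\rm usable}]\le585n^4\sum_{m=0}^q\frac1{d_m}\Big(\frac{4q^2K_{m+1}^2}{K_m^2}+\frac1{K_m}\Big).$$

By (6), the sum equals $(4q^3+1+o(1))\psi(L)$. ∎

We can now define the control. Put

$$\vartheta=\big(1-(n+1)^{-n}\big)^{1/n},\qquad\beta=1+\log_2\kappa,$$

and fix $\lambda\in(1,2]$, depending only on $n$ and $\kappa$, with $\vartheta\lambda^{\beta+1}<1$. Round $k$ is $[T_k,T_{k+1})$, where $T_k=T_0\lambda^k$. Divide it into $2n^2+2$ intervals of equal length $L_k$. The $n^2+1$ odd-numbered intervals are its cells. Choose $T_0\ge1$ so that $L_0\ge\max\{L_*,h+1\}$.

Follower $i$ starts from $\mathbf v_i(0)=0$ and reports $v_i=\alpha\mathbf v_i$. Apart from one correction in each round, it applies

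$$u_i=\alpha\mathbf v_i,\qquad\dot{\mathbf v}_i=\mathbf a_0.\tag{7}$$

Let $\mathcal N_i^k$ be the set of $j$ for which $(i,j)$ is usable in at least two cells of round $k$. Let $\Lambda_1,\Lambda_2$ belong to the first two such cells. In the manner of Brown & Mood (1951), fit a function $\hat f_{ij}=b_0+b_1A$ by solving

$$\Lambda_1\Big(z_{ij}-\int\hat f_{ij}\Big)=\Lambda_2\Big(z_{ij}-\int\hat f_{ij}\Big)=0.\tag{8}$$

The solution exists and is unique. Indeed, by (5), the second expression minus the first does not depend on $b_0$ and is continuous in $b_1$. It decreases in $b_1$ at a rate at least equal to the increase of $A$ across the gap between the two cells. This determines $b_1$, and then $b_0$.

The correction is the function

$$e_i=-\frac1{n+1}\sum_{j\in\mathcal N_i^k}\hat f_{ij},\tag{9}$$

which is known by time $T_{k+1}-1$. During the last time unit of the round, add $\frac d{dt}[(t-T_{k+1}+1)e_i(t)]$ to $u_i$. At time $T_{k+1}$, add the coefficient of $A$ in $e_i$ to $\mathbf v_i$.

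**Theorem 2.** *Assume A1–A3. If $0<h<\tau$ and $q\ge2$, assume also that the followers observe the switching instants. Then, for large $t$, the protocol (7)–(9) satisfies*

$$R(t)\le C\varrho^2\psi(t),\qquad E[(v_i(t)-v_0(t))^2]\le C\varrho^2\psi(t)/t^2,$$

*uniformly over the admissible signals and initial states. The constant depends only on $n$, $\kappa$, $N_0$ and, if $0<h<\tau$, on $q$. Apart from the stated use of switching instants, the protocol is distributed.*

*Proof.* By (7), on $[T_k,T_{k+1}-1]$ the error $x_i-x_0$ coincides with a function $f_i^k\in\operatorname{span}\{1,A\}$. We regard this function as defined for all times, and put $f_0^k=0$. During the correction, the error is a convex combination of $f_i^k(t)$ and $f_i^{k+1}(t)=f_i^k(t)+e_i(t)$.

Write $\zeta_{ij}^k=\hat f_{ij}-(f_i^k-f_j^k)$. Then (9) gives the identity of functions

$$f^{k+1}=W_kf^k-\zeta^k,\tag{10}$$

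where

$$(W_kf)_i=f_i-\frac1{n+1}\sum_{j\in\mathcal N_i^k}(f_i-f_j),\qquad\zeta_i^k=\frac1{n+1}\sum_{j\in\mathcal N_i^k}\zeta_{ij}^k .$$

*Step 1: contraction.* There are $n^2+1$ cells and at most $n^2$ arcs. By Lemma 3(a), each nonempty set of followers has a leaving arc that is usable twice. Thus vertex $0$ is globally reachable in the digraph with neighbor sets $\mathcal N_i^k$.

We use the standard argument for products of averaging matrices (cf. Ren & Beard, 2005). Run the averaging with the leader fixed at $1$ and all followers starting at $0$. The self-weights and all nonzero neighbor weights are at least $1/(n+1)$. By induction, after $m\le n$ steps at least $m$ followers have value at least $(n+1)^{-m}$, because some arc leaves the set of remaining followers.

Hence every product of $n$ consecutive matrices $W_k$ has row sums at most $\vartheta^n$. Since $\vartheta^n\ge1/2$, on every outcome we have

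$$\|W_{k+m-1}\cdots W_k\|_\infty\le2\vartheta^m.\tag{11}$$

*Step 2: fitting errors.* On the cells, $dz_{ij}=(f_i^k-f_j^k)\,ds+\varrho\,dw_{ij}$. By (5), (8) and continuity, the two selected cells contain points $s_1<s_2$ with

$$\zeta_{ij}^k(s_1)=\varrho\Lambda_1(w_{ij}),\qquad\zeta_{ij}^k(s_2)=\varrho\Lambda_2(w_{ij}).$$

These points are at least $L_k$ apart. For $t\ge T_k$, A3 gives

$$A(s_2)-A(s_1)\ge\frac{L_k\alpha(T_k)}\kappa,\qquad|A(t)-A(s_1)|\le\kappa T_k\alpha(T_k)\Big(\frac{2t}{T_k}\Big)^\beta .$$

The function $\zeta_{ij}^k$ is affine in $A$, and $T_k/L_k$ is constant. Therefore $|\zeta_{ij}^k(t)|$ is at most $C\varrho(t/T_k)^\beta$ times the largest $|\Lambda(w)|$ over the usable arcs and cells of the round.

Write $\|Z\|=(E\max_i Z_i^2)^{1/2}$. Lemma 3(b) and the inequality $\psi(s)\le(t/s)\psi(t)$ for $s\le t$ now give

$$\|\zeta^k(t)\|\le C\varrho\,(t/T_k)^{\beta+1}\sqrt{\psi(t)},\qquad t\ge T_k.\tag{12}$$

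*Step 3: summation.* Let $t\in[T_k,T_{k+1}]$ and $k'\in\{k,k+1\}$. Iterate (10) and evaluate at $t$. By (11) and (12),

$$\|f^{k'}(t)\|\le2M\vartheta^k(1+A(t))+C\varrho\sqrt{\psi(t)}\sum_{l=0}^k(\vartheta\lambda^{\beta+1})^{k-l}.$$

No independence is needed here, because (11) holds on every outcome. The geometric sum is bounded. Since $A(t)=O(t^\beta)$, the first term is $O(1/t)=o(\sqrt{\psi(t)})$. This proves the position bound.

Finally, for $t\in[T_k,T_{k+1})$,

$$v_i(t)-v_0(t)=\alpha(t)\,\frac{f_i^k(T_{k+1})-f_i^k(T_k)}{A(T_{k+1})-A(T_k)}.$$

By A3, the denominator is at least $(\lambda-1)T_k\alpha(t)/\kappa$. The velocity bound follows from the bounds on $f^k(T_k)$ and $f^k(T_{k+1})$. ∎

**Remark 2.** The loss of accuracy requires both latency and dependence on the noise. If $\sigma$ is independent of the noise, then conditioning on $\sigma$ shows that the slope over $O$ satisfies Lemma 3 with $1/L$ in place of $\psi(L)$. Under A1 and A3, the proof of Theorem 2 then gives error $O(1/t)$ for every $h$.

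**Remark 3.** Suppose that the permanent arcs alone make vertex $0$ globally reachable. Using only those arcs, with slopes over whole cells, gives $O(1/t)$ for every $h$ under A3. This order is optimal, by the constant-topology argument in the proof of Theorem 1 with $U=\{1,\dots,n\}$.

If the permanent arcs do not have this property, consider the followers that cannot reach $0$ along them. When all links between followers are bidirectional, these followers form a switchable cut. Under the assumptions of Theorem 2, the optimal order is therefore determined for every family with bidirectional follower links.

## 4 Two examples

In the simulation example of Hu & Feng (2010), both topologies contain the arcs $(1,0)$, $(1,2)$ and $(2,1)$. The first also contains $(3,2)$, and the second contains $(3,0)$. Thus $U=\{3\}$ is a switchable cut. With $\alpha(t)=1/(1+t)$, Theorems 1 and 2 give the following optimal orders.

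| $h/\tau$ | Dwell time, $N_0=1$ | $N_0=2$, switching instants observed |
|---|---|---|
| $0$ | $t^{-1}$ | $t^{-1}$ |
| $(0,1/2)$ | $t^{-2/3}$ | $t^{-1/2}$ |
| $[1/2,2/3)$ | $t^{-2/3}$ | $t^{-2/5}$ |
| $[1-\frac1m,\,1-\frac1{m+1})$, $m\ge3$ | $t^{-2/3}$ | $t^{-2/(m+3)}$ |
| $[1,\infty)$ | no convergence | no convergence |

The second example shows why a different estimator was needed. Take two followers, and let $\mathcal G_p$, for $p=1,2$, have the arcs $(1,2)$, $(2,1)$ and $(p,0)$. Both topologies have a globally reachable leader and a balanced follower subgraph. With the received signals (1), the protocol of Hu and Feng reads

$$dx_i=\alpha\mathbf v_i\,dt-k\alpha\sum_jdy_{ij},\qquad d\mathbf v_i=\mathbf a_0\,dt-\gamma k\alpha\sum_jdy_{ij}.\tag{13}$$

**Proposition 1.** *In this example, let $h,\tau,k,\gamma>0$ and $\int_0^\infty\alpha=\infty$. There is an adapted signal with dwell time $\tau$ under which (13) fails to track in mean square from every deterministic initial state.*

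*Proof.* Put $d=h\wedge\tau$ and $N=\lceil\tau/d\rceil$. Sort the intervals $[ld,(l+1)d)$ by the residue of $l$ modulo $N$. The union $\mathcal W$ of one class satisfies $\limsup_{t\to\infty} A_{\mathcal W}(t)/A(t)\ge1/N$, where

$$A_{\mathcal W}(t)=\int_{\mathcal W\cap[0,t-h]}\alpha(s+h)\,ds .$$

For each interval of that class, set $\sigma$ at time $ld+h$ to the index $p$ whose noise $w_{p0}$ has the larger increment on the interval. This signal is adapted, and its switches are at least $Nd\ge\tau$ apart.

The larger increment has mean $\sqrt{d/\pi}$. Conditioning on the two increments shows that the selected noise has mean rate $(\pi d)^{-1/2}$ on $\mathcal W$. Elsewhere it has mean zero.

Let $X=E\sum_i(x_i-x_0)$ and $V=E\sum_i(\mathbf v_i-\mathbf v_0)$. The drifts on the arcs $(1,2)$ and $(2,1)$ cancel, so

$$V(t)=V(0)-\gamma k\Big(\int_h^t\alpha(s)\,E\big[x_{\sigma(s)}(s-h)-x_0(s-h)\big]ds+\frac{\varrho A_{\mathcal W}(t)}{\sqrt{\pi d}}\Big).$$

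Suppose that the position errors tend to zero in mean square. The integral is then $o(A(t))$, so $V$ is unbounded.

On the other hand, (13) shows that $Z=V/\gamma-X$ satisfies $\dot Z=-\gamma\alpha(Z+X)$. Since $X$ is bounded, so are $Z$ and $V$. This is a contradiction. ∎

Proposition 1 does not conflict with the theorem of Hu and Feng, which concerns $h=0$. It shows that their protocol tolerates no positive latency once the switching can depend on the noise. On the same network, under A3, the protocol (7)–(9) tolerates every $h<\tau$, and no protocol tolerates $h\ge\tau$.

## 5 Conclusions

For families with a globally reachable leader and a switchable cut, and for doubling velocity profiles, we have determined the optimal order of the mean square tracking error under latency and noise-dependent switching. Under a dwell time, tracking is possible exactly when the latency is shorter than the dwell time, and every positive latency in that range changes the rate from $1/t$ to $t^{-2/3}$. Under an average dwell time with observed switching instants, the corresponding rate is $t^{-2/(q+2)}$.

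Three questions remain open. We do not know the best distributed rate for $q\ge2$ when the followers cannot observe the switching instants. The lower bound does not cover directed families whose permanent arcs connect all agents but do not make the leader globally reachable. Finally, the upper and lower constants are far apart as functions of $n$.
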